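# Maximizing Influence in an Unknown Network When Cascades Cross Communities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In exploratory influence maximization, seeds must be chosen after querying a few nodes of an unknown network. The existing guarantee for the Stochastic Block Model assumes that influence rarely passes between communities, and it vanishes as such spread approaches its critical strength. We remove this assumption and determine, up to an absolute constant, how much between-community spread costs in the worst case. Suppose that there are $K$ seeds and that the $K$ largest communities hold a $1/N$ fraction of the nodes. The loss in approximation ratio is constant for isolated communities, of order $\log N$ at any fixed subcritical strength, and never more than order $N^{1/3}$. Our algorithm, TOURNEY, attains these bounds for every propagation probability that lets cascades grow inside the $K$ largest communities. A matching hardness result holds for all algorithms with sublinear query cost.

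## 1 Introduction

A health worker who recruits peer educators can seldom map the whole social network first. Wilder, Immorlica, Rice, and Tambe (2018) modeled this task as *exploratory influence maximization* and proposed the ARISEN algorithm. Their main theorem concerns a Stochastic Block Model (SBM) on $n$ nodes whose $K$ largest communities have average size $\mu\ge\rho n$. With $O(\epsilon^{-5}\rho^{-1}\log^3\frac1{\epsilon\rho}\log^6 n)$ queries, it gives the ratio

$$\frac{1-c_{max}}{12\log (n/\mu)}\cdot\frac{\beta_{min}^2}{\beta_{max}}\left(1-e^{-(1-\epsilon)}-\epsilon-\frac1K-o(1)\right).$$

The $\beta$ terms are fractions of a community that a cascade can reach. The parameter $c_{max}$ is the largest expected number of transmitting edges that leave a community.

This guarantee decays to zero as $c_{max}$ approaches 1 and does not apply beyond that point. Yet $c_{max}=1$ means just one transmitting outside tie for an entire community. We therefore ask: *what can a few queries achieve when cascades travel freely between communities?*

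Let $N=n/(K\mu)$. The table gives the answer as a loss (the reciprocal of the ratio), omitting constants and $\beta$ terms.

| Range of $c=c_{max}$ | Wilder et al. | This paper (optimal) |
|---|---|---|
| $c\le 1/2$ | $\ln(KN)$ | $1+\ln N/\ln(1/c)$ |
| $1/2\le c\le 1-N^{-1/3}$ | $\ln(KN)/(1-c)$ | $\ln\big(eN(1-c)^3\big)/(1-c)$ |
| $1-N^{-1/3}\le c<1$ | $\ln(KN)/(1-c)$ | $N^{1/3}$ |
| $c\ge1$ | not covered | $N^{1/3}$ |

There are three contributions. *First*, we prove that no algorithm with $o(n)$ queries improves on the last column (Theorem 1). *Second*, we give the TOURNEY algorithm, which makes $O(\rho^{-1}\log\frac2{K\rho})$ queries. *Third*, we prove that it attains the last column, even against an optimum that knows the outcome of every transmission in advance (Theorem 3). In particular, the ratio is constant whenever the top $K$ communities hold a constant share of the network, however large $K$ and $c_{max}$ are.

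The results are asymptotic. We do not optimize the absolute constant in our ratio, and it is smaller than the one displayed above. Our ratio also keeps one factor of $\beta$, which we do not claim is necessary.

## 2 Exploratory influence maximization

**Influence maximization:** We use the independent cascade model with propagation probability $q$ on an undirected graph $G$ (Kempe, Kleinberg, and Tardos 2003). Equivalently, each edge is *live* independently with probability $q$. If $H$ is the graph of live edges, a seed $v$ influences its component $A(v)$ in $H$. Let $f_G(S)$ be the expected number of nodes influenced by the seed set $S$, given $G$.

**Local information:** Queries follow the Jump-Crawl model (Brautbar and Kearns 2010). A query visits either a uniformly random node or a neighbor of a visited node, and returns that node's edges.

**Stochastic Block Model:** The communities $C_1,\dots,C_L$ have sizes $n_1\ge\dots\ge n_L$, where $L\ge K$. Edges appear independently, with probability $p_w$ inside a community and $p_b$ otherwise. We write

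$$\mu=\frac1K\sum_{i\le K}n_i,\qquad N=\frac n{K\mu},\qquad p=p_bq,\qquad c_{max}=\max_i\, p\,n_i(n-n_i).$$

Let $\beta(s)$ be the largest root of $\beta=1-e^{-sp_wq\beta}$, and put $\beta_i=\beta(n_i)$.

**Objective:** An algorithm's ratio is $ALG/OPT$, where $ALG$ is its expected influence and $OPT=\mathbb E\max_{|S|\le K}f_G(S)$. Let $\mathrm{top}_K(H)$ be the total size of the $K$ largest components of $H$. Our guarantees hold against the larger benchmark $OPT^*=\mathbb E\,\mathrm{top}_K(H)$.

The last column of the table has the order of

$$\Gamma(N,c)=1+\frac{3+\ln(Nt^3)}{t},\qquad\text{where } t=\max\{\ln(1/c),\,N^{-1/3}\},$$

with $\Gamma(N,0)=1$. Differentiation shows that $\Gamma$ is nondecreasing in both arguments. Thus $\Gamma(N,c)\le1+3N^{1/3}$.

**Hardness result:** A few edges that no survey is likely to find can join many communities into one valuable target.

**Theorem 1.** *Fix integers $K,N\ge1$ and a real $c\ge0$. There is a sequence of instances with $n\to\infty$, $n/(K\mu)=N$, $c_{max}\le c$ and $\beta_K\to1$ on which every algorithm with $o(n)$ queries has ratio $O(1/\Gamma(N,c))$ for large $n$. The constant is absolute. The instances satisfy Assumptions 1–3 of Section 5, and the bound holds even if the communities are known.*

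*Proof.* Let $t$ be as above and $a=e^{-t}\le c$. Take $L=KN$ communities of size $s\to\infty$, with $p_w=q=1$. Choose $p_b$ so that $1-(1-p_b)^{s^2}=a/L$. Contracting the communities then gives the random graph $\mathcal G(L,a/L)$, and
$$c_{max}\le-(L-1)\ln(1-a/L)\le a.$$
The assumptions hold with $\rho=1/L$.

Compare the algorithm's run with its run after all between-community edges are deleted. Each node has such an edge with probability at most $np_b=O(1/s)$, so the runs agree with probability $1-o(1)$. The seeds of the second run are independent of the deleted edges. A fixed vertex of $\mathcal G(L,a/L)$ has expected component size at most $1/(1-a)\le1+1/t$. Hence
$$ALG\le Ks(1+1/t)+o(s).$$

We may assume $\Gamma>49$, since ratios are at most 1. With $\ell=\ln(Nt^3)\ge0$, this implies $1+\ell\ge16t$ and $N\ge16$. Set
$$k=\left\lceil\frac{(1+\ell)(1+t)}{16t^2}\right\rceil,\qquad I=t-1+e^{-t}.$$
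Rounding at most doubles the fraction, so $kt^2\le(1+\ell)^2/4$. Also $(1-a)^2/2\le I\le t^2/(1+t)$. Therefore
$$Nk^{-3/2}\ge\frac{8e^\ell}{(1+\ell)^3}\ge2,\qquad kI\le\frac{1+\ell}8.\tag{1}$$

For $k\le j\le2k$, let $T_j$ count the tree components of $\mathcal G(L,a/L)$ with $j$ vertices, and let $T=\sum_jT_j$. By (1), $j\le L/2$ and $j^3\le2L^2$. Cayley's and Stirling's formulas give
$$\mathbb ET_j\ge\binom Ljj^{j-2}\Big(\frac aL\Big)^{j-1}\Big(1-\frac aL\Big)^{jL-j^2/2}=\Omega\Big(Lj^{-5/2}e^{-jI-(1-a)j^2/(2L)}\Big).$$
Moreover,
$$\frac{(1-a)j^2}{2L}\le\frac{(1-a)^2j+j^3/L^2}4\le\frac{jI+1}2.$$
Summing over $j$ and using (1), we get $\mathbb ET=\Omega(KNk^{-3/2}e^{-3kI})=\Omega(K)$.

The expected number of ordered pairs of distinct tree components of sizes $j,j'$ is $\mathbb ET_j\,\mathbb ET_{j'}$ times
$$\binom{L-j}{j'}\binom L{j'}^{-1}(1-a/L)^{-jj'}\le(1-j/L)^{j'}(1-1/L)^{-jj'}\le1.$$
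So $\mathrm{Var}\,T\le\mathbb ET$. By the Paley–Zygmund inequality, $T=\Omega(K)$ with constant probability. Since $q=1$, it follows that $OPT=\Omega(Ksk)$. The ratio is $O(t/(1+\ell))=O(1/\Gamma)$. □

A large $c_{max}$ does not by itself make the problem easy. Take the instance for $c=1$ and add cliques of size about $\sqrt s$ until $n$ has grown by a constant factor $b$, keeping $p_b$ fixed. The expected number of between-community edges stays bounded, so with probability $1-o(1)$ no new clique meets two of them. The bounds on $ALG$ and $OPT$ change by $o(s)$. Now $c_{max}\ge(b-1)/e-o(1)$, and the ratio is $O((b/N)^{1/3})$ in terms of the new $N$.

## 3 Related work

The closest work is that of Wilder et al. (2018). From it we take the ideas of estimating community size from degrees and of weighting samples inversely to that size. Eckles et al. (2022) obtain $(1-1/e)OPT-\epsilon n$ on general graphs, using polynomially many edge queries or using trial cascades. Their edge-query lower bound also hides a few edges between cliques. Theorem 1 quantifies that obstacle when the hidden edges come from the SBM.

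Other work uses different information. Balkanski, Immorlica, and Singer (2017) learn from sampled cascades in block models with negligible between-community spread. Lugosi, Neu, and Olkhovskaya (2021) choose one seed per round in a freshly drawn graph and exclude the critical case. Sadler (2025) selects seeds by observable category. Akbarpour, Malladi, and Saberi (2018) compare an omniscient optimum with random seeding that is given extra seeds. To our knowledge, no published work gives a multiplicative guarantee for the present query model through the critical range.

Our tools come from random graph theory. Contracting the within-community components produces a rank-one random graph (Aldous 1997; Bollobás, Janson, and Riordan 2007). The quantity $M$ below is a version of the magnetization of Aizenman and Barsky (1987). Our search arguments follow the methods of Karp (1990) and Nachmias and Peres (2010). The tree count in Theorem 1 is classical (Erdős and Rényi 1960; Łuczak 1990).

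## 4 The TOURNEY algorithm

TOURNEY holds one small tournament for each seed. It receives $n$, $p_w$, $K$, a bound $\rho\le\mu/n$, and a small constant $\delta$. It needs neither $q$ nor $p_b$.

Let $m=\lceil1/(K\rho)\rceil$ and $R=2\lceil\ln m\rceil+1$. Decrease $\rho$, by a factor of at most 2, so that $\rho=1/(Km)$. Each node is labeled a *scout* independently with probability $\delta$, by a coin tossed when the node is first seen.

**Algorithm 1** PROBE

1. Jump to a random node $v$. Discard the probe if $v$ is a scout or has fewer than $\frac\delta4\ln n$ scout neighbors.
2. Crawl to $R$ independent, uniformly random scout neighbors of $v$. Let $\hat s$ be their median degree divided by $p_w$.
3. Keep $(v,\hat s)$ with probability $\min\{1,\rho n/\hat s\}$.

**Algorithm 2** TOURNEY

1. In each of $K$ rounds, run PROBE $m$ times.
2. In each round with a kept probe, seed the kept node with the largest $\hat s$. Break ties by giving probes independent uniform labels in $[0,1]$.

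The query cost is at most $Km(R+1)=O(\rho^{-1}\log\frac2{K\rho})$.

Line 3 of PROBE makes each large community enter a round with probability about $1/K$. A community among the top $K$ therefore has a constant chance of meeting no larger rival. Scouts ensure that the choice of seeds does not depend on the edges among non-scouts.

## 5 Theoretical analysis

We first measure what TOURNEY gains inside communities. We then express both its further gain and that of the optimum through one common quantity.

**Model parameters:** Fix constants $\eta,\gamma\in(0,1]$ and set $\delta=\eta/100$. All other parameters may vary with $n$.

**Assumption 1.** $p_w\ge(\ln n_i)/n_i$ for all $i$, and $p_b<1/n$.

**Assumption 2.** $p_wq\,n_K\ge1+\eta$.

**Assumption 3.** The input $\rho$ satisfies $\rho\le\mu/n$ and $\rho n_L\ge n^\gamma$.

Assumptions 1 and 3 are those of Wilder et al. Their factor $\beta_{min}=\beta((1-\epsilon)n_K)$ is positive only if Assumption 2 holds with $\eta=\epsilon$. We drop their requirements that $c_{max}<1$ and that $p_wqn_i>1$ for every $i$.

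Throughout, $n$ is large in terms of $\eta$ and $\gamma$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and *whp* means with probability $1-O(n^{-2})$.

If $\lambda=sp_wq>1$, then $\lambda=\sum_{j\ge0}\beta(s)^j/(j+1)$. Hence $\lambda\le1/(1-\beta)$ and $d\lambda/d\beta\ge\lambda/2$, which give
$$\beta_K\ge50\delta,\qquad|\beta(s)-\beta(s')|\le2|\ln(s/s')|.\tag{2}$$

We generate $H$ as the union of two independent graphs. The graph $H_b$ is $\mathcal G(n,p)$ on all pairs. The graph $H_w$ contains each within-community pair with probability $p'$, where $(1-p')(1-p)=1-p_wq$. Assumption 1 gives $p_b=o(p_w)$, so $p'=(1-o(1))p_wq$. We then draw $G$ from its conditional law given $H$. Different pairs of nodes remain independent.

We call the components of $H_w$ *cells*. The next lemma is standard. We include a proof because we need it uniformly in $p'$.

**Lemma 1.** *Let $n^\gamma/2\le s\le n$. With probability at least $1-n^{-3}$, the largest component of $\mathcal G(s,p')$ has at least $(\beta(s)-o(1))s$ nodes, and the components of size at least $\ln^2n$ have at most $(\beta(s)+o(1))s$ nodes in total.*

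*Proof.* Let $\lambda=sp'$, let $\phi(x)=1-e^{-\lambda x}-x$, and let $b$ be the largest root of $\phi$. By (2), $b=\beta(s)+o(1)$. Fix $\epsilon>0$. By compactness of the range $\lambda\in[0,\infty]$, there is a $\zeta>0$, independent of $\lambda$, with $\phi\ge\zeta$ on $[\epsilon,b-\epsilon]$ and $\phi\le-\zeta$ on $[b+\epsilon,1]$.

Search the graph, processing one discovered node per step. Give every node an independent coin of bias $p'$ for each step. While the node is undiscovered, that coin decides its edge to the node being processed. Let $\xi_j$ count the nodes with a success among their first $j$ coins. After $j$ steps, the number of discovered nodes is at least $\xi_j$ and exceeds it by at most the number of starting nodes. By Hoeffding's inequality, except with probability $2se^{-\zeta^2s/8}$,
$$|\xi_j-j-s\phi(j/s)|<\zeta s/2\quad\text{for all }\epsilon s\le j\le s.$$

Suppose the search restarts whenever a component is exhausted. Then it does not restart while $j/s\in[\epsilon,b-\epsilon]$, so some component has at least $(b-2\epsilon)s-1$ nodes.

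Suppose instead that it starts from a fixed set of at most $s/\ln^2n$ nodes and never restarts. Then it processes at most $(b+\epsilon)s$ nodes. There are $e^{o(s)}$ such sets, so a union bound covers them all. One of them meets every component of size at least $\ln^2n$. Letting $\epsilon\to0$ slowly proves both claims. □

Define
$$X=2\sum_{i\le K}\beta_in_i.$$
Any $K$ cells lie in at most $K$ communities. By Lemma 1, whp their total size is at most $\sum_{i\le K}(\beta_i+o(1))n_i+K\ln^2n$. Thus whp
$$\text{any $K$ cells contain at most $X$ nodes.}\tag{3}$$

### Isolated communities: $p_b=0$

This case recovers the known guarantee up to a constant. We prove its two lemmas for every $p_b<1/n$, because the general case needs them too.

**Theorem 2.** *If $p_b=0$, TOURNEY has $ALG=\Omega(\beta_K)\,OPT^*$.*

Call a probe at $v\in C_i$ *wrong* if it passes Line 1 and $|\hat s-n_i|>\delta n_i$.

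**Lemma 2.** *Whp $G$ is such that, for any set of scouts, a probe is wrong with probability $o(1/m)$.*

*Proof.* A node has $k$ or more neighbors in other communities with probability at most $1/k!$. So whp every node has $o(\ln n)$ such neighbors.

Let $v\in C_i$ and $d=p_wn_i\ge\gamma\ln n$. Condition on $k$ given nodes of $C_i$ being adjacent to $v$. Their total degree is a sum of independent variables in $[0,2]$, with mean $k(d+O(1))$. It falls outside $(1\pm\delta)kd$ with probability at most $2e^{-\delta^2kd/7}$.

Hence the probability that $v$ has $k$ neighbors in $C_i$ whose degrees are all above $(1+\delta)d$, or all below $(1-\delta)d$, is at most $2d^ke^{-\delta^2kd/7}$. This is at most $n^{-3}$ for $k=\lceil22/(\gamma\delta^2)\rceil$.

Thus whp every node passing Line 1 has only a fraction $\epsilon_n=o(1)$ of scout neighbors with degree outside $(1\pm\delta)d$. The median errs with probability at most $(4\epsilon_n)^{R/2}=o(1/m)$. □

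Let $D$ be the union of the cells containing seeds. Let $\mathcal W$ consist of $G$, $H_w$, $H_b$ and the scout labels.

**Lemma 3.** *Whp $\mathcal W$ satisfies $\mathbb E[\,|D|\mid\mathcal W\,]=\Omega(\beta_KX)$.*

*Proof.* Fix the labels and the edges of $G$ at scouts. These determine the law of a probe. Whp the following hold:

- A probe is wrong with probability $o(1/m)$.
- Scouts form a $\delta+o(1)$ fraction of each community.
- In each community of size at least $\mu/2$, three quarters or more of the nodes pass Line 1.

For the last item, Assumption 3 gives $\mu^2\ge n$, so these communities have $p_wn_i\ge\frac13\ln n$. Their non-scouts pass independently, each with probability $1-o(1)$.

*Seeding rates.* Call a probe's outcome *valid* if it is kept and not wrong. Rank outcomes as the tournament does. Let $F$ be the top-ranked set of valid outcomes with total probability $1/(4m)$, and let $\theta$ be the smallest estimate in $F$. If the valid outcomes have less probability than this, let $F$ contain them all and set $\theta=0$. Define
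$$r_v=Km\Pr[\text{a probe is at $v$ and lies in $F$}],\qquad x_i=\sum_{v\in C_i}r_v.$$
A probe in $F$ wins its round unless another probe is wrong or lies in $F$, which has probability at most $1/4+o(1)$. So each round seeds $v$ with probability at least $r_v/(2K)$. Line 3 gives $r_v\le2/n_i$ for $v\in C_i$.

*The rates favor large communities.* Put
$$g(s)=s\beta(s)^2,\qquad\mathcal I=\{i\le K:n_i\ge\mu/2\},\qquad\mathcal J=\{j:n_j\ge(1-2\delta)n_K\}.$$
The communities in $\mathcal I$ hold at least $K\mu/2$ nodes and have the largest values of $\beta$. Hence
$$\sum_{i\in\mathcal I}g(n_i)\ge\frac12\sum_{i\le K}g(n_i)\ge\frac{\beta_KX}4.$$

Call $i\in\mathcal I$ *safe* if $(1-\delta)n_i>\theta$. All valid outcomes in a safe community belong to $F$, so
$$x_i\ge\Big(\frac34-o(1)\Big)\min\Big\{\frac{n_i}{\rho n},\frac1{1+\delta}\Big\}\ge\frac13.$$

If $i\in\mathcal I$ is unsafe, then $\theta>0$ and so $\sum_jx_j=K/4$. Every $j$ with $x_j>0$ then has $n_j\ge\theta/(1+\delta)\ge(1-2\delta)n_i$. Such a $j$ lies in $\mathcal J$, and $g(n_j)\ge g(n_i)/2$ by (2). This gives $\sum_{j\in\mathcal J}x_jg(n_j)\ge Kg(n_i)/8$. As at most $K$ indices are unsafe, the two cases together yield
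$$\sum_{j\in\mathcal J}x_jg(n_j)\ge\frac1{11}\sum_{i\in\mathcal I}g(n_i)=\Omega(\beta_KX).$$

*The seeds land in large cells.* For $j\in\mathcal J$, let $B_j$ be the largest component of $H_w$ restricted to the non-scouts of $C_j$, with ties broken at random. By Lemma 1 and (2), whp $|B_j|\ge\beta_jn_j/2$ for all such $j$.

Given their sizes, the $B_j$ are independent uniform subsets of the non-scouts of their communities, and they are independent of the rates. So
$$\Xi=\sum_{j\in\mathcal J}|B_j|\sum_{v\in B_j}r_v$$
has conditional mean at least $\frac14\sum_{j\in\mathcal J}x_jg(n_j)$, which is polynomially large in $n$. Each sampled node contributes at most 2. The Chernoff bound remains valid for sampling without replacement (Hoeffding 1963), so whp $\Xi$ is at least half its mean.

Finally, let $r=\sum_{v\in B_j}r_v\le2$. Given $\mathcal W$, the set $B_j$ receives a seed with probability at least $1-e^{-r/2}\ge r/4$. Thus $\mathbb E[\,|D|\mid\mathcal W\,]\ge\Xi/4$. □

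When $p_b=0$, (3) gives $OPT^*\le X+1$, while $ALG=\mathbb E|D|$. Theorem 2 follows.

### General case: $p_b>0$

We can now state the main result.

**Theorem 3.** *Under Assumptions 1–3, and for every value of $c_{max}$, TOURNEY makes $O(\rho^{-1}\log\frac2{K\rho})$ queries and achieves*
$$ALG=\Omega\!\left(\frac{\beta_K}{\Gamma(N,c_{max})}\right)OPT^*.$$
*In particular, its ratio is always $\Omega\big(\beta_K\,(K\mu/n)^{1/3}\big)$.*

For $c_{max}<1$ we have $\Gamma=O(\ln(eN)/(1-c_{max}))$. Also $\beta_K\ge\beta_{min}^2/\beta_{max}$, where $\beta_{max}=\beta_1$. So Theorem 3 contains the earlier ratio up to an absolute constant.

The analysis of Wilder et al. credits the algorithm only with spread inside communities. It states that the remaining edges raise $OPT$ by a factor of at most $12\log(n/\mu)/(1-c_{max})$. That step cannot hold when $c_{max}$ is close to 1. In the instances of Theorem 1, with $K$ and $c\in[1/2,1)$ fixed and $N$ large, the increase is $\Omega(\ln N/(1-c)^2)$.

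We must therefore show that the algorithm also profits from between-community spread. We measure this profit by
$$M=\sum_v\min\{1,\;pX|A(v)|\}.$$
Up to a constant, $M$ is the expected number of nodes that $X$ additional active nodes would reach if each were linked to every node with probability $p$. It does not depend on the algorithm.

**Lemma 4.** $ALG=\Omega(\beta_K)(X+\mathbb EM)$.

*Proof.* Lemma 3 gives $ALG=\Omega(\beta_KX)$. Let $Q$ be the set of queried nodes. By Assumption 3, $|Q|=O(\rho^{-1}\ln n)=o(\beta_KX)$.

Condition on $H_w$, on the algorithm's coins, and on all pairs that touch $Q$. This fixes $D$, while the pairs avoiding $Q$ still belong to $H_b$ independently with probability $p$. Reveal $H-D$ as well. Each component $A'$ of $H-D$ is adjacent to $D$, and hence influenced, with probability at least
$$1-(1-p)^{|D\setminus Q||A'\setminus Q|}\ge\tfrac12\min\{1,\,p|D\setminus Q||A'\setminus Q|\}.$$

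Now consider
$$M'=\sum_A|A|\min\{1,\,p|D\setminus Q||A|\},$$
where $A$ ranges over the components of $H$. Components meeting $D$ contribute at most $ALG$ in expectation. Components with more than half their nodes in $Q$ contribute at most $2|Q|$. The rest are components of $H-D$, and by the preceding bound they contribute at most $4\,ALG$ in expectation. So $\mathbb EM'=O(ALG)$.

Conversely, suppose $\mathcal W$ satisfies (3) and Lemma 3. Then $|D|\le X$, so $M'\ge M\,|D\setminus Q|/X$. Since $\mathcal W$ determines $M$, we obtain $\mathbb E[M'\mid\mathcal W]=\Omega(\beta_K)M$. The other values of $\mathcal W$ contribute $O(1/n)$ to $\mathbb EM$. □

It remains to bound the optimum by the same quantity. This step holds for an arbitrary collection of cells.

**Proposition 1.** *Fix $H_w$. Suppose its $K$ largest cells contain at most $X$ nodes, and the squared sizes of the other cells sum to $\Sigma\le NX^2/K$. Then, with expectations over $H_b$,*
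$$\mathbb E\,\mathrm{top}_K(H)=O\big(\Gamma(N,p\Sigma)\big)\,(X+\mathbb EM).$$

We prepare the proof with two lemmas. Delete the $K$ largest cells from $H$ to obtain $H^-$. Put
$$w=X/K,\qquad\nu=p\Sigma,\qquad N_0=\frac\Sigma{wX}\le N,\qquad P=pw^2.$$
The proposition is immediate if $\nu=0$, so assume $\nu>0$. Each remaining cell $u$ has *weight* $y_u=|u|/w\le1$, and
$$P\sum_uy_u^2=\nu,\qquad P=\frac\nu{KN_0},\qquad\sum_u|u|\,y_u=XN_0.\tag{4}$$
Pairs of cells $u,u'$ are adjacent independently, with probability between $(1-P)Py_uy_{u'}$ and $Py_uy_{u'}$.

For a node $v$ of $H^-$, let $Z_v$ be the weight of its component in $H^-$. We search this component from the cell of $v$, whose weight we call $y_0$. Each step processes one discovered cell and reveals its undiscovered neighbors. Let $W$ and $Y$ be the discovered and processed weights. Initially $W=y_0$ and $Y=0$.

**Lemma 5.** *If $\nu=e^{-t}<1$, then for every $z>0$,*
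$$\sum_v\Pr[Z_v>z]\le\frac{XN_0(e^t-1)}{\exp(z\min\{t,t^2\}/e)-1}.$$

*Proof.* By convexity, $e^{ty_u}-1\le y_u(e^t-1)$. So processing a cell of weight $y$ multiplies $e^{tW}$, in expectation, by at most
$$\exp\Big(Py\sum_uy_u(e^{ty_u}-1)\Big)\le e^{y(1-\nu)}.$$
Thus $e^{tW-(1-\nu)Y}$ is a supermartingale. The search ends with $W=Y=Z_v$. Writing $I=t-1+e^{-t}$, we get
$$\mathbb E[e^{IZ_v}-1]\le e^{ty_0}-1\le y_0(e^t-1).$$
Apply Markov's inequality and sum over $v$ using (4). Finally, $I\ge\min\{t,t^2\}/e$, because $I/t$ increases, $I/t^2$ decreases, and both equal $1/e$ at $t=1$. □

The second lemma shows that once $\nu$ is near 1 or above it, even a cell chosen without seeing $H_b$ reaches many times its own weight in expectation.

**Lemma 6.** *If $0<\tau<1$, $\nu\ge1-\tau$ and $N_0\ge\tau^{-3}$, then*
$$\sum_v\mathbb E\min\{Z_v,\tau^{-2}\}\ge\frac{XN_0}{5\tau}.$$

*Proof.* Lowering $p$ only shrinks components, so we may assume $1-\tau\le\nu\le1$. Then $P\le\tau^3$ by (4). Let $U=W-Y$, and stop the search when $U=0$ or $W\ge\tau^{-2}$.

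Before it stops, the discovered cells account for at most $P\tau^{-2}\le\tau$ of the sum $P\sum_uy_u^2$. So processing a cell of weight $y$ discovers new weight with mean between $(1-3\tau)y$ and $y$, and with variance at most $Py\sum_uy_u^3\le y$. The next value of $U$ therefore has conditional mean in $[0,U]$ and conditional second moment at most $U^2+y$.

Summing over the steps, the final values satisfy
$$y_0-3\tau\,\mathbb EY\le\mathbb EU\le y_0,\qquad\mathbb EU^2\le y_0^2+\mathbb EY.$$
The first cell is always processed, so $Y\ge y_0$. Hence $\mathbb EU^2\le2\,\mathbb EY$ and
$$\Pr[U>0]\le\tau^2\,\mathbb EW\le2\tau^2\,\mathbb EY.$$
Cauchy–Schwarz now gives $\mathbb EU\le2\tau\,\mathbb EY$, so $\mathbb EY\ge y_0/(5\tau)$. Every processed cell was discovered before the last step, so $Y\le\min\{Z_v,\tau^{-2}\}$. Sum over $v$ using (4). □

*Proof of Proposition 1.* Given $H^-$, a node $v$ of $H^-$ is connected to the deleted cells with probability at most $\min\{1,pXwZ_v\}$. Since $wZ_v\le|A(v)|$, the components of $H$ that meet those cells have expected total size at most $X+\mathbb EM$. It therefore suffices to bound $\mathbb E\,\mathrm{top}_K(H^-)$. For every $z>0$,
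$$\mathrm{top}_K(H^-)\le Xz+|\{v:Z_v>z\}|.\tag{5}$$

*Case 1: $\nu\le1/e$.* Let $t=\ln(1/\nu)\ge1$ and $z=e(t+1+\ln N)/t$. By Lemma 5, the last term of (5) has mean at most $X$. Since $z=O(\Gamma(N,\nu))$, this case is complete.

From now on $\nu>1/e$. As $pXw=\nu/N_0$, we have
$$M\ge\frac1e\sum_v\min\{1,Z_v/N_0\}.\tag{6}$$
If $N_0\le1$, then (5) with $z=1$ is at most $X+eM$, which suffices. So assume $N_0>1$, and put
$$\tau=\max\{\ln(1/\nu),\,N_0^{-1/3}\}<1.$$
Then $\nu\ge1-\tau$ and $\tau^{-2}\le\tau^{-3}\le N_0$. Lemma 6 and (6) give
$$\mathbb EM\ge\frac X{5e\tau}.\tag{7}$$

*Case 2: $\tau=\ln(1/\nu)$.* Take $z=e(1+\ln(N_0\tau^3))/\tau^2$. Since $e^\tau-1\le(e-1)\tau$, Lemma 5 bounds the mean of the last term of (5) by $X/\tau^2$. By (7),
$$\mathbb E\,\mathrm{top}_K(H^-)=O\!\left(\frac{1+\ln(N_0\tau^3)}\tau\right)\mathbb EM.$$

*Case 3: $\tau=N_0^{-1/3}$.* This includes every $\nu\ge1$. Take $z=\tau^{-2}$. Each node with $Z_v>z$ contributes at least $\tau/e$ to the right side of (6). By (5) and (7),
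$$\mathbb E\,\mathrm{top}_K(H^-)\le\frac X{\tau^2}+\frac e\tau\,\mathbb EM\le\frac{6e}\tau\,\mathbb EM.$$

In Cases 2 and 3 the coefficient of $\mathbb EM$ is $O(\Gamma(N_0,\nu))$, and $\Gamma(N_0,\nu)\le\Gamma(N,\nu)$. □

*Proof of Theorem 3.* We check that the hypotheses of Proposition 1 hold whp. The first is (3).

For the second, the $\beta_i$ are nonincreasing in $i$, so $\sum_i\beta_in_i\le N\sum_{i\le K}\beta_in_i=NX/2$. Every cell outside the $K$ largest has size at most $w=X/K$. Treating cells smaller than $\ln^2n$ separately, Lemma 1 gives
$$\Sigma\le w\big(NX/2+o(n)\big)+n\ln^2n\le NwX.$$
The last step uses $NX\ge2\beta_Kn$ and $w\ge2\beta_K\mu$.

If $n_1\le n/2$ and the largest cell has size $s\le n_1$, then $\Sigma\le s(n-s)\le n_1(n-n_1)$. Hence $p\Sigma\le c_{max}$. If $n_1>n/2$, then $N<2$ and $\Gamma(N,p\Sigma)<5$. In either case,
$$OPT^*=O\big(\Gamma(N,c_{max})\big)(X+\mathbb EM),$$
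since the exceptional values of $H_w$ contribute $O(1/n)$. Lemma 4 completes the proof. □

The argument also gives a comparison with no factor of $\Gamma$ on each individual instance.

**Corollary 1.** *Under Assumptions 1–3, $ALG=\Omega(\beta_K)\max_{|S|\le K}\mathbb E f_G(S)$.*

*Proof.* For a fixed $S$, the cells meeting $S$ whp contain at most $X$ nodes, by (3). Apply the first paragraph of the proof of Proposition 1 to these cells. This gives $\mathbb Ef_G(S)\le X+\mathbb EM+1$, and Lemma 4 applies. □

Thus TOURNEY is within a factor $O(1/\beta_K)$ of a planner who knows the communities and all model parameters but none of the edges. The further factor $\Gamma$ is the value of knowing the realized edges, and Theorem 1 shows that in the worst case no sublinear number of queries recovers it.
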